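\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\def\bmin{\beta_{\mathrm{min}}}
\def\bmax{\beta_{\mathrm{max}}}
\def\vmin{v_{\mathrm{min}}}
\def\vmax{v_{\mathrm{max}}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}[prop]{Problem}
\newtheorem{lem}[prop]{Lemma}

\title{Activity-maximizing policies in linearized SEIR:\\ a proof by minimum time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheffield described the policies that maximize total activity in the linearized SEIR model for one population, when the transmission rate is confined to an interval and the initial and final states are given. Without bounds on prevalence, an optimal rate takes only its two extreme values and switches at most twice. With upper and lower bounds on prevalence, and a recovery rate strictly between the extreme transmission rates, prevalence swings from bound to bound, apart from at most one shorter round trip and two end stretches with at most two switches each.

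We give a simpler proof. As a function of distance traveled, a higher speed both saves time and raises the objective, and saved time can be spent to raise the objective again. We also show by example that the rule ordering the phases in the unconstrained problem does not extend to the end stretches of the constrained one.
\end{abstract}

\section{Introduction}

A society that keeps an epidemic small while waiting for a vaccine must decide when to allow the activities that spread infection. It can allow them at a steady rate, or it can alternate between opening and closing. Which schedule permits the most activity?

Following earlier work on intermittent distancing \cite{SYS}, Sheffield \cite{She} answered this question for linearized SEIR. His main results, Propositions 3.2 and 3.3 of that paper, describe the best policies without and with bounds on prevalence. His proof is the only earlier one we know. It classifies times by the perturbations they allow and extracts a threshold level. It then rearranges and flattens the trajectory, preserving its occupation measure, so that a further perturbation applies. For the constrained problem these operations are repeated locally.

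In this note we replace the classification, the threshold and the rearrangements by two observations about Sheffield's model car. First, accelerating fully and then decelerating fully makes the car fastest at every point of its route. Second, an optimal driver who stops along the way has no time to spare. Together they settle the unconstrained problem in one paragraph, apart from a monotone case that takes one more. The constrained problem needs one additional move, which transfers distance from a slow stretch to a faster one.

These ingredients have precedents. Building a fastest speed profile from a forward and a backward solution is standard in motion planning \cite{BDG,CLLM}. Comparing speeds at equal positions is also the idea of Kolmogorov's comparison theorem, and Bojanov and Naidenov \cite{BN} treat related integral problems without drag; see \cite[\S\S7.4, 7.7]{Bal}. Ketcheson \cite[Lemma 2]{Ket} reduces a different epidemic problem to minimum time by spending the time saved. The coordinates, the car and the idea of moving the tip of one excursion to another are from \cite{She}. We assume no result from these papers.

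\section{Methods}

\subsection{Setup: the model and its velocity}\label{sec:setup}

Fix $\gamma>0$, $T>0$ and $0<\bmin<\bmax$. The exposed and infectious fractions $E,I>0$ satisfy
\[
\dot E=-E+\beta I,\qquad \dot I=E-\gamma I .
\]
The \emph{policy} $\beta:[0,T]\to[\bmin,\bmax]$ is measurable, and statements about it are meant almost everywhere. Its \emph{activity} is $A=\int_0^T\beta\,dt$. With $V=E/I$ and $\phi(v)=v^2+(1-\gamma)v$, differentiation gives
\begin{equation}\label{eq:V}
\frac{d}{dt}\log I=V-\gamma,\qquad \dot V=\beta-\phi(V),
\end{equation}
and therefore
\[
A=\int_0^TV^2\,dt+(1-\gamma)\int_0^TV\,dt+V(T)-V(0).
\]

Let $\vmin$ and $\vmax$ be the positive solutions of $\phi=\bmin$ and $\phi=\bmax$. We call the open interval $(\vmin,\vmax)$ the \emph{band}. In the band, $V$ strictly increases under $\bmax$, strictly decreases under $\bmin$, and can be held constant. Every policy makes $V$ strictly decrease above $\vmax$ and strictly increase below $\vmin$. By comparison with the constant solutions, each of the inequalities $V<\vmax$ and $V>\vmin$ persists once it holds. Since $\phi(\gamma)=\gamma$, the band contains $\gamma$ exactly when $\bmin<\gamma<\bmax$.

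\subsection{Problem statements}

\begin{prob}\label{prob:free}
Maximize $A$ with $E$ and $I$ prescribed at times $0$ and $T$. Equivalently, maximize $\int_0^TV^2\,dt$ over solutions of \eqref{eq:V} with $V(0)$, $V(T)$ and $\int_0^TV\,dt$ prescribed.
\end{prob}

\begin{prob}\label{prob:walls}
Do the same while keeping $\log I$ in $[C_1,C_2]$, for given \emph{walls} $C_1<C_2$.
\end{prob}

We always assume that some policy meets the constraints. An optimizer then exists by the Arzel\`a--Ascoli theorem. Indeed, the competitors $V$ are uniformly bounded and uniformly Lipschitz, and the constraints survive uniform limits. (The constraint on $\beta$ says that $V(t)+\int_0^t\phi(V)$ has difference quotients in $[\bmin,\bmax]$.)

\subsection{The car in a moving frame}\label{sec:car}

Regard $V$ as the velocity of a car, and watch it from a frame moving at a velocity $c$ in the band. The relative velocity $u=V-c$ obeys
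\begin{equation}\label{eq:u}
G(u)\le\dot u\le F(u),\qquad
F(w)=\bmax-\phi(c+w),\quad G(w)=\bmin-\phi(c+w).
\end{equation}
Here $F$ and $G$ are quadratic polynomials with $F>G$ and $F(0)>0>G(0)$.

A \emph{trip} is a Lipschitz solution of \eqref{eq:u} on a compact interval of any duration. Its \emph{displacement} is $\int u$, its \emph{distance} is $\int|u|$, and its \emph{score} is $\int u^2$. A \emph{stop} is a time at which $u=0$. In both problems, the score of a competitor differs from $A$ by a constant. When $c=\gamma$, the position of the car is $\log I$ and the walls stand still.

A \emph{forward sprint} is a trip that has $u>0$ at interior times and uses first $\bmax$ and then $\bmin$. A \emph{backward sprint} has $u<0$ at interior times and uses first $\bmin$ and then $\bmax$. Either phase may be empty. If neither is empty, the sprint is \emph{peaked}, and the value of $|u|$ at the switch is its \emph{peak speed}.

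A sprint of positive duration from a stop to a stop is peaked, and is determined by its direction and peak speed. Deleting the times at which $|u|>p$ leaves the stop-to-stop sprint with the lower peak speed $p$. So among stop-to-stop sprints in one direction, peak speed, distance and duration increase together.

\section{Results}

\subsection{Worst and best policies without walls}

We number the three propositions as in \cite{She}. The first follows from the identity $\int_0^TV^2\,dt=Tv^2+\int_0^T(V-v)^2\,dt$, where $v$ is the mean of $V$.

\begin{prop}
If the data satisfy $V(0)=V(T)=T^{-1}\int_0^TV\,dt=v$ with $v\in[\vmin,\vmax]$, then the constant policy $\beta=\phi(v)$ minimizes $A$.
\end{prop}

Call a policy \emph{low--high--low} if it equals $\bmin,\bmax,\bmin$ on three consecutive intervals, any of which may be empty. Define \emph{high--low--high} in the same way.

\begin{prop}\label{prop:free}
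In Problem~\ref{prob:free}, every optimal policy is low--high--low if $V(0)<V(T)$, and high--low--high if $V(0)>V(T)$. If $V(0)=V(T)$, every optimal policy has one of these forms, and each form is taken by some optimal policy.
\end{prop}

The idea is to choose $c$ between $V(0)$ and $V(T)$, then do all the backward driving in one sprint and all the forward driving in another. This cannot lower the score, and it saves time unless the car was already making just these two sprints. Appendix~\ref{app:proofs} has the details.

\subsection{Best policies between walls}

A \emph{contact} is a time at which $\log I\in\{C_1,C_2\}$ and $V=\gamma$. The second condition is automatic in $(0,T)$. We impose it at $0$ and $T$ so that an excursion of $V$ from $\gamma$ can begin or end there. The \emph{area} of such an excursion is the integral of $|V-\gamma|$ over it.

\begin{prop}\label{prop:walls}
Suppose $\vmin<\gamma<\vmax$. For any feasible boundary data, every optimizer of Problem~\ref{prob:walls} has finitely many contacts and satisfies the following.
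\begin{enumerate}
\item[(a)] Between consecutive contacts it makes a crossing or a return. A \emph{crossing} is one excursion of $V$ from $\gamma$, of area $C_2-C_1$, taking $\log I$ to the other wall. A \emph{return} is two excursions of the same area, less than $C_2-C_1$, taking $\log I$ away from a wall and back. There is at most one return. The excursions lie alternately above and below $\gamma$. Each has a single switch, with $\beta=\bmax$ while $V$ rises and $\beta=\bmin$ while $V$ falls.
\item[(b)] Before the first contact, the policy is low--high--low or high--low--high. The same holds after the last contact, and on all of $[0,T]$ if there is no contact.
\end{enumerate}
In particular, $\beta$ takes only its extreme values and switches finitely often. If $0$ and $T$ are contacts, then (a) describes the whole solution.
\end{prop}

In \cite{She}, the stretches in (b) are described by a reference to the form in Proposition~\ref{prop:free}. This has to mean either of the two forms. Appendix~\ref{app:order} shows that the statement is false if it is read as including the rule that selects the form from the endpoint velocities.

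\section{Discussion}

The proof rests on two formulas. A car whose speed is $h(y)$ after distance $y$ takes time $\int dy/h(y)$ and scores $\int h(y)\,dy$. Raising $h$ lowers the first integral and raises the second. It also leaves the route unchanged, which is why the same comparison works between walls. Allowing the car to arrive early is what lets us use this comparison in a problem of fixed duration.

We have considered one population and the activity $\int\beta\,dt$. The variants in \cite{She} with several subpopulations or with crowding effects are outside the scope of this note.

\appendix

\section{Proofs}\label{app:proofs}

Replacing $u$ by $-u$ exchanges the roles of forward and backward, of $\bmax$ and $\bmin$, of $\vmax$ and $\vmin$, and of the two walls. We use the mirror image of each argument without repeating it. We write $u_\pm=\max(\pm u,0)$, and $|S|$ for the Lebesgue measure of a set $S$.

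\subsection{Saving time and spending it}

\begin{lem}\label{lem:sprint}
Let $u$ be a trip on $[0,\ell]$. There is a forward sprint from velocity $u_+(0)$ to velocity $u_+(\ell)$ with distance $a=\int u_+$, score at least $\int u_+^2$, and duration at most $|\{u>0\}|$. If its duration equals $|\{u>0\}|$, then $\{u>0\}$ is an interval on which $u$ is this sprint.
\end{lem}

\begin{proof}
If $a=0$, take the sprint of duration zero. Otherwise let $s(t)=\int_0^tu_+$, and let $f,g\ge0$ on $[0,a]$ solve
\[
(f^2)'=2F(f),\quad f(0)=u_+(0),\qquad\quad (g^2)'=2G(g),\quad g(a)=u_+(\ell).
\]
Solutions exist, and are positive on $(0,a)$, because the right sides grow at most linearly in $f^2$ and $g^2$, and $F(0)>0>G(0)$.

The function $D=u_+^2-f(s)^2$ vanishes at time $0$. If $L$ is a Lipschitz constant for $F$ on the bounded range involved, then almost everywhere
\[
\dot D\le 2u_+\bigl(F(u_+)-F(f(s))\bigr)\le 2Lu_+\,|u_+-f(s)|\le 2L|D| .
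\]
Gronwall's inequality gives $D\le0$. The same argument for $g$, run backward from time $\ell$, yields
\begin{equation}\label{eq:profile}
u_+(t)\le h(s(t))\quad\text{for all }t,\qquad\text{where }h=\min(f,g).
\end{equation}
In particular $f(0)\le g(0)$ and $g(a)\le f(a)$. Since $F>G$, the function $f^2-g^2$ has positive derivative at each of its zeros. So $h$ equals $f$ up to some point of $[0,a]$ and $g$ from there on. A car with speed $h(y)$ after distance $y$ has acceleration $hh'$, which is first $F(h)$ and then $G(h)$. It therefore makes a sprint with the required end velocities and distance.

Substituting $y=s(t)$ and using \eqref{eq:profile}, its score and duration are
\begin{equation}\label{eq:compare}
\int_0^ah\,dy=\int_0^\ell h(s)\,u_+\,dt\ge\int_0^\ell u_+^2\,dt,
\qquad
\int_0^a\frac{dy}{h}=\int_{\{u>0\}}\frac{u\,dt}{h(s)}\le|\{u>0\}| .
\end{equation}
Equality in the second bound forces $u=h(s)$ on the closure of $\{u>0\}$. As $h>0$ on $(0,a)$, every component of $\{u>0\}$ then begins with $s=0$ and ends with $s=a$. So there is only one component, and on it $u$ is the sprint.
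\end{proof}

A \emph{shortcut} for a trip is another trip that contains a stop and has the same end velocities, the same displacement, at least the same score, and strictly smaller duration.

\begin{lem}\label{lem:spare}
An optimizer of Problem~\ref{prob:free} has no shortcut. An optimizer of Problem~\ref{prob:walls} has no shortcut that stays between the walls when $c=\gamma$, and none that keeps $c+u\ge\gamma$ when $c>\gamma$.
\end{lem}

\begin{proof}
Suppose a shortcut saves time $\Delta$. At one of its stops insert the piece $u(t)=\pm\eps\sin(2\pi t/\Delta)$, $0\le t\le\Delta$. For small $\eps>0$ this satisfies \eqref{eq:u}, because $G(0)<0<F(0)$. It restores the duration, preserves the displacement, and strictly raises the score.

The piece moves the car a distance $O(\eps)$ to one side and back, so for $c=\gamma$ one choice of sign respects the walls. For $c>\gamma$ it keeps $V\ge\gamma$, so $\log I$ moves monotonically between its prescribed end values and again respects the walls. Each case contradicts optimality.
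\end{proof}

\subsection{Without walls}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $V$ be optimal. Suppose first that some $c$ in the band lies between the end values, say $V(0)\le c\le V(T)$. Lemma~\ref{lem:sprint} and its mirror image give a backward sprint from $u(0)$ to $0$ and a forward sprint from $0$ to $u(T)$. Their concatenation contains a stop, has the displacement of $u$, scores at least as much as $u$, and lasts at most
\[
|\{u<0\}|+|\{u>0\}|\le T .
\]
By Lemma~\ref{lem:spare} it lasts exactly $T$. By the equality case of Lemma~\ref{lem:sprint}, $u$ consists of these two sprints and nothing else. If $V(0)<V(T)$, then $u(0)<0$ or $u(T)>0$, so the backward sprint comes first and $\beta$ is low--high--low. If $V(0)=V(T)$, both sprints go from stop to stop. The two orders then have the same data and score, and give the two forms.

If there is no such $c$, we may assume by symmetry that $V(0),V(T)\ge\vmax$. Then $V\ge\vmax$ throughout. If $\beta\equiv\bmax$, which is forced when $V(0)=V(T)$, the policy has both forms. Otherwise $V(0)>V(T)$. Let $[t_1,t_2]$ be the smallest closed interval outside which $\beta=\bmax$. Before $t_2$ we have $V>\vmax$, so $\dot V<0$. We must show that $\beta=\bmin$ on $[t_1,t_2]$. If not, there are $\delta>0$, times $t_1<r<r'<t_2$, and sets of positive measure
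\[
S_1\subset(t_1,r),\qquad S_2\subset(r,r'),\qquad S_3\subset(r',t_2),
\]
with $\beta\ge\bmin+\delta$ on $S_2$ and $\beta\le\bmax-\delta$ on $S_1\cup S_3$. The means $m_i$ of $V$ on $S_i$ satisfy $m_2=\theta m_1+(1-\theta)m_3$ for some $\theta\in(0,1)$. Rescale time by a constant factor on each $S_i$, changing their measures by $\theta\eps$, $-\eps$ and $(1-\theta)\eps$ respectively. This preserves $T$ and $\int V$. It raises $\beta=\dot V+\phi(V)$ by $O(\eps)$ on $S_1\cup S_3$ and lowers it by $O(\eps)$ on $S_2$, which is allowed for small $\eps>0$. The function $(V-V(r))(V-V(r'))$ is positive on $S_1\cup S_3$ and negative on $S_2$. Its integral therefore increases, and so does $\int V^2$, a contradiction.
\end{proof}

\subsection{Between walls}

\begin{proof}[Proof of Proposition~\ref{prop:walls}]
Let $V$ be optimal. The car never \emph{waits}, meaning that $V$ is not identically $\gamma$ on any interval of positive length. Indeed, for $c=\gamma$, deleting such an interval would give a shortcut between the walls.

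\medskip\noindent\emph{Step 1: a car that never turns.}
Suppose $V\ge\gamma$ throughout and $V(0),V(T)>\gamma$. There is no contact, so only (b) needs proof. Put $c=\min(V(0),V(T))$. If $c\ge\vmax$, every competitor in Problem~\ref{prob:free} has increasing $\log I$. The walls then impose nothing, and Proposition~\ref{prop:free} applies.

If $c<\vmax$, repeat the first paragraph of the preceding proof, replacing the speed profile $h$ of the backward sprint by $\min(h,c-\gamma)$. This is still a trip, since $V$ can be held at $\gamma$. Since $u_-\le c-\gamma$, the backward versions of \eqref{eq:profile}, \eqref{eq:compare} and the equality case still hold. The concatenation keeps $V\ge\gamma$, so Lemma~\ref{lem:spare} applies. Thus $u$ consists of the forward sprint and the capped backward sprint. As the car never waits, the cap has no effect, and (b) follows.

\medskip
From now on we exclude this case and its mirror image, and take $c=\gamma$. A \emph{run} is a maximal interval of positive length on which $u\ge0$, or on which $u\le0$. Since the car never waits, the runs have disjoint interiors and dense union. Every endpoint of a run in $(0,T)$ is a stop. By our exclusion, every run has a stop at one end at least.

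Replacing a run by its sprint from Lemma~\ref{lem:sprint} keeps that stop and does not change the route. By Lemma~\ref{lem:spare} it saves no time, so \emph{every run is a sprint}. Only a run containing $0$ or $T$ can fail to be peaked.

\medskip\noindent\emph{Step 2: transferring distance.}
Let $R$ and $R'$ be distinct peaked runs in the same direction, say forward, with peak speeds $p\le p'$. The later one starts at a stop and so stays in the band. Hence $\gamma+p$ lies in the band. It follows that the car can hold speed $p$, and that its speed on $R$ strictly increases to $p$ and then strictly decreases.

For any small $\eps>0$, delete from $R$ a tip $\{u>p-\eta\}$ of distance $\eps$. Insert into $R'$ a piece of constant speed $p$ and distance $\eps$, at a time when $u=p$. Such a time exists because $R'$ contains a stop. The tip lasted more than $\eps/p$ and scored less than $\eps p$, while the new piece has exactly this duration and score. The result is therefore a shortcut.

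The car still moves monotonically on both runs, and the part of the route between them is shifted by $\eps$ in one direction. If that part had no contact, it would keep a positive distance from the walls, and a small transfer would contradict Lemma~\ref{lem:spare}. Thus \emph{any two peaked runs in the same direction are separated by a contact}.

\medskip\noindent\emph{Step 3: the stretches without contacts.}
Let $J$ be a component of the complement in $[0,T]$ of the closed set of contacts. A sprint has no interior stop, so each run meeting $J$ lies in $\overline J$. By Step 2, at most two of these runs are peaked. Hence there are finitely many of them, and they cover $\overline J$. By maximality they alternate in direction. The policy does not switch where two of them meet: it is $\bmin$ on both sides of a turn from forward to backward, and $\bmax$ on both sides of the opposite turn. So it switches only at peaks, at most twice on $J$. This gives (b).

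If both ends of $J$ are contacts, all its runs go from stop to stop and are peaked, so there are one or two of them. One run is a crossing. With two runs, the car turns strictly between the walls and must end at the wall it left. This is a return.

\medskip\noindent\emph{Step 4: at most one return.}
Suppose there are two returns, whose runs have distances $a$ and $a'$ with $a\le a'$. By Section~\ref{sec:car}, in each direction the peak speed of the first is at most that of the second. Use Step 2 to transfer a distance $\eps$ from the first to the second in both directions. The returns now reach distances $a-\eps$ and $a'+\eps$ from their walls, and the rest of the route is unchanged. Since $a'<C_2-C_1$, this contradicts Lemma~\ref{lem:spare} for small $\eps$.

Finally, a crossing takes time at least $(C_2-C_1)/\max|u|$, so there are finitely many components $J$. The set of contacts contains no interval of positive length, so it is finite. The excursions in (a) are stop-to-stop sprints in alternating directions, which gives the remaining assertions.
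\end{proof}

\section{The order of the phases between walls}\label{app:order}

We show that the endpoint velocities do not select the form in Proposition~\ref{prop:walls}(b) as they do in Proposition~\ref{prop:free}. Take $c=\gamma$ in the band and normalize $\log I(0)=0$. Let $U$ be a forward stop-to-stop sprint of distance $a$ followed by a backward one of distance $b$, where $a>b>0$, and let $T$ be its duration.

By the proof of Proposition~\ref{prop:free}, an unconstrained optimizer with the data of $U$ consists of two stop-to-stop sprints. Their distances differ by $a-b$ and their durations sum to $T$, so the distances are $a$ and $b$. Now place walls at $C_1\in(-b,0]$ and $C_2=2a$. The backward sprint can no longer come first, so $U$ is the only constrained optimizer.

Prolong $U$ for a short time $\eps$ with $\beta=\bmax$, and let $u_\eps$ be a constrained optimizer for the data of the prolonged trip. Its final velocity is positive and its score is at least that of $U$. As $\eps\to0$, every uniform subsequential limit of $u_\eps$ on $[0,T]$ is therefore optimal for the original data. By compactness, $u_\eps\to U$ uniformly. So for small $\eps$ the velocity $u_\eps$ rises, falls and rises again, which a low--high--low policy cannot produce in the band.

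If $C_1<0$, this optimizer touches neither wall and has $V(T+\eps)>V(0)$, yet it is not low--high--low. If $C_1=0$, its last contact tends to time $0$, and the ordering rule fails after the last contact. Taking instead $0<a<b$ and $C_1=a-b$, and prolonging $U$ with $\bmax$ at its start, gives the same failure before the first contact.

\end{document}
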